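\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\hb}{\hat\beta}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\large\textbf{Sharp Rates for the Posterior Mode under\\ Nonlocal Priors in Large Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bian and Wu stated that the posterior mode under their nonlocal prior is within order $n^{-1/3}$ of the maximum likelihood estimator in every coordinate, for models with $o(n^{1/3})$ coefficients. For Gaussian covariates we bound this distance in much larger models and show that each term of the bound is attained. With independent covariates, the rate $n^{-1/3}$ persists up to a sharp threshold. The threshold is of order $n/\log n$ coefficients in linear regression, and lies between $n^{1/3}$ and $n^{2/3}$, depending on the signal, in logistic regression. We also show that the original statement needs an additional condition on the design.
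\end{abstract}

\section{Introduction}
Let $y_1,\dots,y_n$ be responses that, given an $n\times p$ design matrix $X$, are independent with densities
\[
f(y_i\mid\theta_i)=c(y_i)\exp\{y_i\theta_i-b(\theta_i)\},\qquad \theta=X\beta_0 .
\]
Write $\J_0$ for the support of $\beta_0$, and consider a model $\J\supseteq\J_0$ with $k$ coefficients. A nonlocal prior \citep{JR10,JR12} vanishes whenever one of these coefficients is zero, so it pushes the posterior mode away from the maximum likelihood estimator (MLE). We study the largest coordinate of this displacement. It sets the scale below which a small signal is masked by the prior.

For the product inverse moment prior (piMOM), \citet[Proposition 3 of the arXiv version]{RT17} found the rate $n^{-1/4}$ when $k$ is fixed. They extended it to $k=O(n^a)$, $a<1$, for linear models with an exactly diagonal Gram matrix. \citet[Proposition 5 of the arXiv version]{SBJ18} gave a cube root rate in a given linear model for the reciprocal lasso of \citet{SL15}. The closest work is \citet{BW17}, who introduced a scale mixture of piMOM (spiMOM). Their Theorem 1 states the rate $n^{-1/3}$ in generalized linear models, under eigenvalue and smoothness conditions and a growth condition that forces $k=o(n^{1/3})$. Later theory for hierarchical nonlocal priors \citep{CKG20,CL24} and for Bayesian generalized linear models \citep{LCM24} is mainly about selection consistency. We know of no sharp coordinatewise result for the mode in large nonorthogonal models.

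We prove such a result for Gaussian covariates with covariance $\Sigma$. If $\delta$ is the rate for a single coefficient, the displacement is at most a constant times
\[
\delta\Big\{\|\Sigma^{-1}\|_\infty+\sqrt{k\log n/n}+\mu k\delta\Big\}.
\]
Here $\mu=0$ for linear regression and $\mu=\|\beta_0\|_\infty/\|\beta_0\|_2$ otherwise. Under spiMOM, $k$ may be of order $n$ in linear regression and of order $n^{2/3}$ in logistic regression. We give a matching lower bound for each of the three terms.

The difficulty is that the posterior has a local mode in each of the $2^k$ orthants, and a small change in the data can move the global mode from one to another. We leave out one predictor, as in \citet{EK13} and \citet{SC19}, but the stability that convexity provides in those papers is missing. The nonconvex theory of \citet{V25} describes norms and overlaps of minimizers rather than their largest coordinate. In place of stability we show that, for an arbitrary penalty, the set of all near minimizers has small Gaussian width. Studying near optima by perturbing Gaussian data is an idea from spin glass theory \citep{C14}. We control the perturbation by the rotation argument of Maurey and Pisier \citep{P86}.

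\section{Main Results}
\subsection{Set up and notation}
We drop the subscript $\J$, so $X$ is now $n\times k$ and $\beta_0\in\R^k$. Let $\ell$ be the log-likelihood, $\HH=-\nabla^2\ell$, and $\hb$ the MLE. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The coordinate vectors are $\iota_1,\dots,\iota_k$.

The coefficients are a priori independent with a density $\pi$, which may depend on $n$ and satisfies the following condition.
\begin{itemize}
\item[(P)] The density $\pi$ is even and continuous, $\pi(0)=0$, and $\pi$ is positive and $C^1$ on $(0,\infty)$. The function $m(t)=t\pi'(t)/\pi(t)$ is nonincreasing on $(0,\infty)$. There is $\delta\in(0,1]$ such that $m(\delta)=n\delta^2$ and $m(t)\ge-n\delta^2$ for all $t>0$.
\end{itemize}
With fixed hyperparameters, (P) holds for large $n$ in the two main examples:
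\begin{align*}
\text{spiMOM:}&\quad \pi(t)\propto|t|^{-r-1}e^{-2\sqrt\lambda/|t|},& m(t)&=2\sqrt\lambda/t-r-1,& \delta&\sim(2\sqrt\lambda/n)^{1/3};\\
\text{piMOM:}&\quad \pi(t)\propto|t|^{-r-1}e^{-\tau/t^2},& m(t)&=2\tau/t^2-r-1,& \delta&\sim(2\tau/n)^{1/4}.
\end{align*}
A posterior mode $\tb$ is a global maximizer of $\ell(\beta)+\sum_j\log\pi(\beta_j)$. If there are several, our statements apply to all of them. Put
\[
d_\J=\|\tb-\hb\|_\infty,\qquad \xi=-\nabla\ell(\tb)/n .
\]
We first record what an elementary argument gives for an arbitrary design.

\begin{proposition}\label{P1}
Assume \textnormal{(P)}, and let $U\ge1$ satisfy $\HH(\beta)_{jj}\le Un$ for all $\beta$ and $j$. Then
\begin{equation}\label{flip}
|\tb_j|\ge\delta/\sqrt U,\qquad |\xi_j|\le U\delta,\qquad|\tb_j\xi_j|\le U\delta^2\qquad(1\le j\le k).
\end{equation}
If also $\HH(\beta)\succeq c_LnI$ and $\|\HH(\beta)-\HH(\beta')\|\le c_Dn\|\beta-\beta'\|$ for all $\beta,\beta'$, with $c_L>0$, then
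\begin{equation}\label{fixed}
d_\J\le U\delta\,\|n\HH(\hb)^{-1}\|_\infty+\frac{c_DU^2}{2c_L^3}\,k\delta^2 .
\end{equation}
\end{proposition}

\textbf{Remark 1.} The Hessian assumptions follow from (B1) and (B2) of \citet{BW17}. For fixed $r$ and $\lambda$, (\ref{fixed}) thus proves their theorem under the extra condition that $\|n\HH(\hb)^{-1}\|_\infty$ is bounded. It does not reach large models. The second term exceeds $\delta$ once $k\gg n^{1/3}$, and even in linear regression with independent Gaussian covariates the row sums in the first term are of order $1+k/\sqrt n$.

\subsection{Large models and asymptotic results}
Fix $K\ge2$. We assume (D) and one of (L) and (N), where $c_0>0$ is a sufficiently small constant depending only on $K$ and $b$.
\begin{itemize}
\item[(D)] The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $K^{-1}I\preceq\Sigma\preceq KI$. We write $\Lambda=\|\Sigma^{-1}\|_\infty$.
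\item[(L)] The model is linear, $b(\theta)=\theta^2/2$, and $k\le c_0n$. The vector $\beta_0$ is arbitrary. We set $\mu=0$.
\item[(N)] The function $b$ is $C^3$ on $\R$, with $0<b''\le K$ and $|b'''|\le K$. Moreover $\|\beta_0\|\le K$ and $k\delta^2\le c_0$. We set $\mu=\|\beta_0\|_\infty/\|\beta_0\|$, or $\mu=0$ if $\beta_0=0$.
\end{itemize}
Condition (N) includes logistic regression, where the Hessian has no positive global lower bound. No minimum signal strength is assumed. Our probability bounds involve a parameter $z$ with
\begin{equation}\label{z}
\log n\le z\le\min(n\delta^2,\sqrt n).
\end{equation}
The positive constants $c$ and $C$ depend only on $K$ and $b$, and may change from line to line.

\begin{lemma}\label{L1}
Under \textnormal{(P)}, \textnormal{(D)}, \eqref{z} and either \textnormal{(L)} or \textnormal{(N)}, with probability at least $1-Ce^{-z}$ the MLE and the posterior mode exist, and
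\[
\|\hb-\beta_0\|\le C\sqrt{(k+z)/n},\qquad\|\tb-\beta_0\|\le C\sqrt k\,\delta .
\]
\end{lemma}

The main theorem shows how the error $\sqrt k\,\delta$ is shared among the coordinates.

\begin{theorem}\label{T1}
Under the conditions of Lemma \ref{L1}, with probability at least $1-Ce^{-z}$,
\[
d_\J\le C\delta\Big\{\Lambda+\sqrt{kz/n}+\mu k\delta\Big\}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Assign \textnormal{spiMOM} with fixed $r$ and $\lambda$, assume \textnormal{(D)}, and let $n\to\infty$. The bounds below hold with probability tending to one, with constants that may depend on $r$ and $\lambda$.
\begin{itemize}
\item[\textnormal{(a)}] Under \textnormal{(L)}, if $\Sigma=I$ and $|\J_0|\le k/2$, then
\[
d_\J\asymp\delta\big(1+\sqrt{k\log n/n}\big).
\]
If in addition $k=o(n/\log n)$, then $n^{1/3}d_\J\to(2\sqrt\lambda)^{1/3}$ in probability.
\item[\textnormal{(b)}] In logistic regression with $\Sigma=I$, $\|\beta_0\|=1$, $|\J_0|=o(k)$ and $k\delta^2\le c_0$,
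\[
d_\J\asymp\delta\big(1+\|\beta_0\|_\infty k\delta\big).
\]
\item[\textnormal{(c)}] In logistic regression with $\Sigma=I$, $\beta_0=0$ and $n^{2/3}\le k\le c_0n$, we have $d_\J\ge ck^{1/4}n^{-1/2}$.
\item[\textnormal{(d)}] Under \textnormal{(L)}, let $2\le k=o(n^{2/3})$ and $\|\beta_0\|=o(\sqrt k\,\delta)$. Let $\Sigma=I-\frac12(\iota_1a^T+a\iota_1^T)$, where $a=(0,1,\dots,1)^T/\sqrt{k-1}$. Then $d_\J\asymp\Lambda\delta\asymp\sqrt k\,\delta$.
\end{itemize}
\end{theorem}

\textbf{Remark 2.} In the setting of (a), the rate $n^{-1/3}$ holds if and only if $k=O(n/\log n)$. In the setting of (b), it holds if and only if $k=O(n^{1/3}/\|\beta_0\|_\infty)$. For logistic regression with $\Sigma=I$ and no signal, it holds for $k\le cn^{2/3}$ by Theorem \ref{T1} and fails for $k\gg n^{2/3}$ by (c). So the order of the restriction on $k$ in (N) cannot be improved.

\textbf{Remark 3.} The matrix in (d) has all its eigenvalues in $[1/2,3/2]$. Take $p=k\to\infty$ slowly and $\beta_0=n^{-1/3}\iota_1$. The assumptions of Theorem 1 of \citet{BW17} then hold, with their score condition (C1) read in probability, as it must be for Gaussian responses. Yet the mode leaves the neighborhood of the MLE of radius $k^{1/4}n^{-1/3}$. Eigenvalue bounds alone are therefore insufficient when the model size diverges.

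Finally, the bound holds for all candidate models at once, in a range that contains the one considered by Bian and Wu.

\begin{corollary}\label{C1}
Assign \textnormal{spiMOM} with fixed $r$ and $\lambda$, and let $p\ge2$ and $q\log p=o(n^{1/3})$. Suppose that every nonempty $\J\supseteq\J_0$ with $|\J|\le q$ satisfies \textnormal{(D)}, $\Lambda\le K$, and either \textnormal{(L)} or \textnormal{(N)}. Then the maximum of $d_\J$ over these models is at most $C\delta$ with probability tending to one.
\end{corollary}

\section{Proofs}
We use Bernstein's inequality and the Gaussian concentration, Poincar\'e and Sudakov--Fernique inequalities in their usual forms \citep{BLM13,Ver18}. We also need two further results.
\begin{itemize}
\item[(F1)] For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix all lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ \citep{DS01}.
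\item[(F2)] Let $(V_u)$ be a centered Gaussian process. Let $(Y_u)$ be a separable process with $\Pr(|Y_u-Y_{u'}|>t)\le2\exp[-t^2/\{2E(V_u-V_{u'})^2\}]$ for all $u,u'$ and $t>0$. Then $E\sup_{u,u'}|Y_u-Y_{u'}|\le CE\sup_uV_u$. This combines generic chaining with the majorizing measure theorem \citep[Sections 2.2 and 2.4]{T14}.
\end{itemize}
Call a bound \emph{likely} if, for any prescribed $a>0$, its constants can be chosen so that it fails with probability at most $Ce^{-az}$. Since $z\ge\log n$, polynomially many likely bounds with common constants are jointly likely. We may take $n$ large. The constant $c_0$ is chosen last, and the other constants do not deteriorate as it decreases.

\subsection{Proof of Proposition \ref{P1}}
Let $t=|\tb_j|$, which is positive because $\pi(0)=0$. Stationarity gives $n\tb_j\xi_j=m(t)$. Reversing the sign of $\tb_j$ leaves the prior unchanged, so
\[
0\ge\ell(\tb-2\tb_j\iota_j)-\ell(\tb)\ge2m(t)-2Unt^2 .
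\]
If $t\le\delta$, then $n\delta^2\le m(t)\le Unt^2$. If $t>\delta$, then $|m(t)|\le n\delta^2$. In both cases (\ref{flip}) follows.

Put $w=\tb-\hb$ and $\bar\HH=\int_0^1\HH(\hb+tw)\,dt$. Then $\bar\HH w=n\xi$, so $\|w\|\le U\sqrt k\,\delta/c_L$. Moreover
\[
w=n\HH(\hb)^{-1}\xi+\HH(\hb)^{-1}\{\HH(\hb)-\bar\HH\}w,
\]
and the last term has norm at most $c_D\|w\|^2/(2c_L)$. This proves (\ref{fixed}). \qed

\subsection{Proof of Lemma \ref{L1}}
The notation introduced here is used in all later proofs. Put $Z=X\Sigma^{-1/2}$ and $u=\Sigma^{1/2}(\beta-\beta_0)$, and let $\tilde u$ and $\hat u$ correspond to $\tb$ and $\hb$. Let $\eps_i=y_i-b'(\theta_i)$. For $\eta\in\R^n$ define
\[
L(\eta)=\sum_i\{b(\theta_i+\eta_i)-b(\theta_i)-y_i\eta_i\},\qquad\psi=\nabla L,\qquad\zeta(u)=Z^T\psi(Zu)/n .
\]
Then $\ell(\beta_0)-\ell(\beta)=L(Zu)$, the map $\psi$ is $K$-Lipschitz, and $\psi(0)=-\eps$. Also $\zeta(\hat u)=0$ and $\zeta(\tilde u)=\Sigma^{-1/2}\xi$. Under (L), $L(\eta)=\|\eta\|^2/2-\eps^T\eta$. By (\ref{z}), we have $(k+z)/n\le2k\delta^2$, and $k\le c_0n$ holds under (N) as well.

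Since $b''\le K$, we have $E(e^{t\eps_i}\mid X)\le e^{Kt^2/2}$. The variance $v=E\eps_1^2=Eb''(\theta_1)$ is at least $c$. By (F1), a net argument conditional on $Z$, and Bernstein's inequality, it is likely that
\begin{equation}\label{basic}
\|Z^TZ-nI\|+\|Z^T\eps\|\le C\sqrt{n(k+z)},\qquad c\sqrt n\le\|\eps\|\le C\sqrt n .
\end{equation}
In particular, the singular values of $Z$ lie in $[\sqrt n/2,2\sqrt n]$, and (\ref{flip}) holds with $U=C$. We claim it is likely that, for all $u$,
\begin{equation}\label{curv}
u^TZ^T\{\psi(Zu)-\psi(0)\}\ge
\begin{cases}cn\|u\|^2&\text{under (L)},\\ cn\|u\|\min(\|u\|,1)&\text{under (N)}.\end{cases}
\end{equation}
Under (L) this is immediate. Under (N), there are at most $e^{0.008n}$ ways to delete $\lfloor n/1000\rfloor$ rows of $Z$. By (F1) with $t=0.4\sqrt n$, it is likely that all the resulting matrices have smallest singular value at least $\sqrt n/2$. If $\|u\|\le1$, then $\|\theta\|^2+\|Zu\|^2\le Cn$. Hence $|\theta_i|+|(Zu)_i|\le C$ for all but $n/1000$ indices. As $b''$ is bounded away from zero on compact sets, (\ref{curv}) follows for $\|u\|\le1$. Convexity along rays extends it to all $u$.

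By (\ref{basic}) and (\ref{curv}), the strictly convex function $L(Zu)$ has positive radial derivative on the unit sphere, so it is coercive. By (P) and integrability, $\pi$ is eventually decreasing and hence bounded. Both estimators therefore exist. The left side of (\ref{curv}) is at most $\|u\|\{n\|\zeta(u)\|+\|Z^T\eps\|\}$. The lemma follows from $\zeta(\hat u)=0$ and $\|\zeta(\tilde u)\|\le C\sqrt k\,\delta$. \qed

\medskip
For the MLE, the only restriction on $k$ used above was $k\le c_0n$. Now fix $\varrho=C_1\sqrt k\,\delta$, with $C_1\ge1$ so large that $\|\tilde u\|,\|\hat u\|,\|\zeta(\tilde u)\|\le\varrho$ is likely. Define
\[
\kappa=(1+\varrho)\sqrt{z/n},\qquad
\omega=\begin{cases}\{(k+z)/n\}^{1/4}&\text{under (L)},\\ \varrho&\text{under (N)}.\end{cases}
\]
By the choice of $c_0$, the number $\omega$ is as small as we need. From (\ref{basic}) we also get
\begin{equation}\label{resid}
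c\sqrt n\,(1+\|u\|)\le\|\psi(Zu)\|\le C\sqrt n\,(1+\|u\|)\qquad(\|u\|\le2\varrho).
\end{equation}
For the lower bound, expand $\|Zu-\eps\|^2$ under (L), and use $\|\psi(Zu)\|\ge\|\eps\|-C\sqrt n\varrho$ under (N).

\subsection{Proof of Theorem \ref{T1}}
Under (N) with $\beta_0\ne0$, put $\sigma=\|\Sigma^{1/2}\beta_0\|$ and $e_0=\Sigma^{1/2}\beta_0/\sigma$, so that $\theta=\sigma Ze_0$. In all other cases put $e_0=0$. For a fixed unit vector $e$ orthogonal to $e_0$, let
\[
g=Ze,\qquad P=I-ee^T,\qquad Q=P-e_0e_0^T,\qquad h(u)=g^T\psi(ZPu).
\]
The function $L$ is determined by $(\eps,Ze_0)$. The three objects $(\eps,Ze_0)$, $ZQ$ and $g$ are independent.

The next lemma is the main step. It says that the omitted predictor $g$ has a small inner product with the residual of every near minimizer of the reduced problem.

\begin{lemma}\label{L2}
Let $T\subseteq\{\|u\|\le2\varrho\}$ be compact, and let $R:T\to(-\infty,\infty]$ be lower semicontinuous and not identically infinite, both nonrandom. Put $F_0(u)=L(ZPu)+R(u)$ and $\Delta(u)=F_0(u)-\min_TF_0$. It is likely, with constants independent of $T$ and $R$, that
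\[
|h(u)|\le C\big\{\omega\sqrt{n\Delta(u)}+n\kappa\big\}\qquad\text{for all }u\in T.
\]
\end{lemma}

\begin{proof}
Cover $T$ by the $O(\log n)$ shells $s\le1+\|Pu\|\le2s$, where $s=1,2,4,\dots$ and $s\le1+2\varrho$. Restricting $T$ to a shell can only decrease $\Delta(u)$, so we may assume that $T$ lies in one shell. We use (\ref{basic}) and (\ref{resid}) only on the range of $P$, where they do not involve $g$.

Write $\psi_u=\psi(ZPu)$ and $\Delta_*=ns^2\omega^2$, so that $1\le\Delta_*\le Cn^2$. Fix $\Delta\in(0,\Delta_*]$, and put
\[
S=\{u\in T:\Delta(u)\le\Delta\},\qquad\phi=\sqrt{\Delta/\Delta_*}\in(0,1].
\]

\emph{Step 1: a small rotation barely changes the minimum.} Let $G$ be a copy of $Z$, independent of the data, and let $E_G$ denote expectation over $G$. Put $A_t=(Z\cos t+G\sin t)Q$. On the space of matrices $A$ with $A=AQ$, define
\[
\Phi(A)=\min_{u\in T}\{L(Ze_0e_0^Tu+Au)+R(u)\}.
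\]
Then $\Phi(A_0)=\min_TF_0$. The function $\Phi$ is locally Lipschitz, and almost everywhere its gradient has Frobenius norm at most $Cs(\|\eps\|+s\|Ze_0\|+s\|A\|)$.

Given $(\eps,Ze_0)$, the matrices $A_t$ and $\dot A_t=dA_t/dt$ are independent standard Gaussian elements of this space. Almost surely,
$\Phi(A_\phi)-\Phi(A_0)=\int_0^\phi\langle\nabla\Phi(A_t),\dot A_t\rangle\,dt$.
For $2\le l\le n$, the variables $\|\eps\|$, $\|Ze_0\|$ and $\|A_t\|$ have $L^l$ norms at most $C\sqrt n$. Minkowski's inequality therefore gives
\[
\|\Phi(A_\phi)-\Phi(A_0)\|_{L^l}\le C\phi s^2\sqrt{nl}.
\]
Take $l$ to be a large multiple of $z$. By Jensen's and Markov's inequalities, it is likely that
\begin{equation}\label{rot}
\Phi(A_0)-E_G\Phi(A_\phi)\le C\phi s^2\sqrt{nz}.
\end{equation}

\emph{Step 2: a large set $S$ would lower the minimum.} For $u\in T$, put $w=Qu$ and $\eta=(\cos\phi-1)Zw+\sin\phi\,Gw$. Taylor's theorem gives
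\[
L(ZPu+\eta)\le L(ZPu)+\sin\phi\;\psi_u^TGw+\rho(u),
\]
where
\[
\rho(u)=-(1-\cos\phi)\psi_u^TZw+\tfrac12\|b''\|_\infty\|\eta\|^2 .
\]
We claim that
\begin{equation}\label{rem}
E_G\sup_{u\in T}\rho(u)\le C\phi^2\Delta_* .
\end{equation}
Under (N), this follows from $|\psi_u^TZw|\le|\eps^TZw|+Cn\varrho^2\le Cn\varrho^2$ and $E_G\sup_T\|\eta\|^2\le C\phi^2n\varrho^2$. Under (L), we have $\psi_u=Zw-\eps$, and the leading terms cancel:
\[
\rho(u)=\tfrac12\sin^2\phi\,(\|Gw\|^2-\|Zw\|^2)+(1-\cos\phi)(\eps^TZw-\sin\phi\;w^TZ^TGw).
\]
Here $\|w\|\le2s$. Both $E_G\|G^TG-nI\|$ and $E_G\|QZ^TG\|$ are at most $C\sqrt{nk}$, the latter because $ZQ$ has rank at most $k$ and norm at most $2\sqrt n$. With (\ref{basic}), this bounds the left side of (\ref{rem}) by $C\phi^2s^2\sqrt{n(k+z)}=C\phi^2\Delta_*$.

Let $\Gamma=E_G\sup_{u\in S}\psi_u^TGQu$. Restricting the minimum in $\Phi(A_\phi)$ to $S$ and using the symmetry of $G$, we find
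\[
E_G\Phi(A_\phi)\le\Phi(A_0)+\Delta-\Gamma\sin\phi+C\phi^2\Delta_* .
\]
By (\ref{rot}) and the choice of $\phi$,
\begin{equation}\label{gam}
\Gamma\le Cs\sqrt n\,(\omega\sqrt\Delta+s\sqrt z).
\end{equation}

\emph{Step 3: the Gaussian width of $S$.} Condition on $(\eps,ZP)$. Let $W\sim N(0,I_k)$ and $N\sim N(0,1)$ be independent of each other and of everything else. For $u\in S$, put
\[
Y_u=|W^TQu|,\qquad V_u=\frac{\psi_u^TGQu}{s\sqrt n}+N\|Qu\|.
\]
Let $w=Qu$ and $w'=Qu'$, and let $D$ be the distance from $w$ to the span of $w'$. Projecting the rows orthogonally to $w'$ and using (\ref{resid}) gives
\[
\|\psi_uw^T-\psi_{u'}w'^{T}\|_F\ge\|\psi_u\|D\ge cs\sqrt n\,D .
\]
Rescaling $w'$ to have the length of $w$ shows that $\min_\pm\|w\pm w'\|\le\sqrt2D+\big|\|w\|-\|w'\|\big|$; this is also true if $w'=0$. Hence
\[
E(V_u-V_{u'})^2\ge c\min_\pm\|w\pm w'\|^2 .
\]
Since $|Y_u-Y_{u'}|\le|W^T(w\pm w')|$ for either sign, (F2) applies to $Y$ and a constant multiple of $V$. Thus $E\sup_SY_u\le C\{\Gamma/(s\sqrt n)+s\}$. The component along $e_0$ contributes at most $Cs$ more, so (\ref{gam}) yields
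\begin{equation}\label{width}
E\sup_{u\in S}W^TPu\le C(\omega\sqrt\Delta+s\sqrt z).
\end{equation}
Inequality (\ref{width}) also holds with $(S,\Delta)$ replaced by $(T,\Delta_*)$. Indeed, its left side is then at most $2\sqrt k\min(s,\varrho)\le Cs\omega^2\sqrt n=C\omega\sqrt{\Delta_*}$.

\emph{Step 4: the omitted predictor.} The set $S$ and the vectors $\psi_u$ are independent of $g$. They satisfy $\|\psi_u-\psi_{u'}\|\le C\sqrt n\|Pu-Pu'\|$ and $\|\psi_u\|\le Cs\sqrt n$. By the Sudakov--Fernique inequality, (\ref{width}) and Gaussian concentration, it is likely that
\[
\sup_{u\in S}|h(u)|\le C\sqrt n\,(\omega\sqrt\Delta+s\sqrt z).
\]
Apply this to $\Delta=2^{-i}\Delta_*$ for $0\le i\le\lceil\log_2\Delta_*\rceil$, and to the pair $(T,\Delta_*)$. The smallest of these values of $\Delta$ is at most one, and $\omega\sqrt n\le s\sqrt{nz}\le2n\kappa$. The lemma follows.
\end{proof}

\begin{lemma}\label{L3}
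Let $R:\R^k\to(-\infty,\infty]$ be nonrandom, lower semicontinuous and not identically infinite. It is likely that every global minimizer $u$ of $F(u)=L(Zu)+R(u)$ with $\|u\|\le\varrho$ satisfies
\begin{equation}\label{dir}
|v\,e^Tu-e^T\zeta(u)|\le C\{\omega|e^T\zeta(u)|+\kappa\}.
\end{equation}
If $e_0\ne0$, put $B(u)=E\{e_0^T\zeta(u)\}$ for nonrandom $u$. It is also likely that
\begin{equation}\label{sig}
\sup_{\|u\|\le\varrho}|e_0^T\zeta(u)-B(u)|\le C\big\{\sqrt{z/n}+\varrho\sqrt{(k+z)/n}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L2} to the $O(\log n)$ distinct sets $T_t=\{\|u\|\le\varrho,\ |e^Tu|\le t\}$ with $t=2^in^{-1/2}$, $i\ge0$, omitting those on which $R\equiv\infty$. Given a minimizer $u$, put $\gamma=e^Tu$ and choose such a $t$ with $|\gamma|\le t\le2|\gamma|+n^{-1/2}$. Let $u^0$ minimize $F_0$ on $T_t$, so that $|h(u^0)|\le Cn\kappa$. By convexity and smoothness of $L$,
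\[
F_0(u)-t|h(u)|\le F(u)\le F(u^0)\le F_0(u^0)+Cn\kappa t+Cnt^2 .
\]
Thus $\Delta(u)\le t|h(u)|+Cn\kappa t+Cnt^2$. Inserting this in Lemma \ref{L2} and solving for $|h(u)|$ gives
\[
|h(u)|\le Cn(\omega t+\kappa)\le Cn(\omega|\gamma|+\kappa).
\]

Next, $n\,e^T\zeta(u)=h(u)+\gamma\sum_ig_i^2\bar b_i$, where $\bar b_i$ is the average of $b''$ between $\theta_i+(ZPu)_i$ and $\theta_i+(Zu)_i$. By Bernstein's inequality, $|\sum_ig_i^2b''(\theta_i)-nv|\le C\sqrt{nz}\le Cn\omega$ is likely. Under (L), $\bar b_i=b''(\theta_i)$. Under (N), Gaussian concentration and $z\le\sqrt n$ make $\|g\|_4\le Cn^{1/4}$ likely, and then
\[
\sum_ig_i^2|\bar b_i-b''(\theta_i)|\le K\|g\|_4^2\,(\|ZPu\|+\|Zu\|)\le Cn\varrho=Cn\omega .
\]
In both cases $|v\gamma-e^T\zeta(u)|\le C(\omega|\gamma|+\kappa)$. Since $v\ge c$ and $\omega$ is small, we get $|\gamma|\le C\{|e^T\zeta(u)|+\kappa\}$, and (\ref{dir}) follows.

For (\ref{sig}), the value at $u=0$ is $-(Ze_0)^T\eps/n$, which is likely to be at most $C\sqrt{z/n}$ in absolute value. The increment between $u$ and $u'$ is an average of $n$ independent centered variables with subexponential norm at most $C\|u-u'\|$. Chain along $2^{-i}\varrho$-nets of the ball, of cardinality at most $(3\cdot2^i)^k$. By Bernstein's inequality and a union bound, it is likely that, for all $i\ge1$, every link at level $i$ is at most
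\[
C2^{-i}\varrho\big\{\sqrt{(ik+z)/n}+(ik+z)/n\big\}.
\]
Summing over $i$ proves (\ref{sig}).
\end{proof}

We now prove the theorem. Write $\zeta=\zeta(\tilde u)$ and $\alpha=e_0^T\tilde u$, and suppose first that $e_0\ne0$. Let $v_1=E\{N^2b''(\sigma N)\}\ge c$, where $N\sim N(0,1)$. Because $|b'''|\le K$,
\begin{equation}\label{B}
|B(u)-v_1e_0^Tu|\le C\|u\|^2,\qquad|v_1-v|=\big|E[(N^2-1)\{b''(\sigma N)-b''(0)\}]\big|\le C\sigma .
\end{equation}
By (\ref{sig}), it follows that $|v_1\alpha-e_0^T\zeta|\le C(\kappa+\varrho^2)$. By (\ref{flip}),
\[
\sigma|e_0^T\zeta|=|\beta_0^T\xi|\le|\tb^T\xi|+|\tilde u^T\zeta|\le C\varrho^2 .
\]
Together these give
\begin{equation}\label{alpha}
|v\alpha-e_0^T\zeta|\le\frac v{v_1}|v_1\alpha-e_0^T\zeta|+\Big|\frac v{v_1}-1\Big||e_0^T\zeta|\le C(\kappa+\varrho^2).
\end{equation}

Fix $j$, and write $\Sigma^{-1/2}\iota_j=a_0e_0+a_1e$, where $e$ is a unit vector orthogonal to $e_0$. Omit the second term if it vanishes. If $e_0=0$, take $a_0=0$; otherwise $a_0=\beta_{0j}/\sigma$. Thus $|a_0|\le C\mu$, $|a_1|\le C$, and
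\[
\tb_j-\beta_{0j}=a_0\alpha+a_1e^T\tilde u,\qquad(\Sigma^{-1}\xi)_j=a_0e_0^T\zeta+a_1e^T\zeta .
\]
The second identity and (\ref{flip}) give $|a_1e^T\zeta|\le C(\Lambda\delta+\mu\varrho)$. Apply (\ref{dir}), with $R$ equal to the negative log prior, and (\ref{alpha}). Recall that $\omega=\varrho$ whenever $\mu\ne0$. After a union bound over $j$, it is likely that
\begin{equation}\label{expand}
\|v(\tb-\beta_0)-\Sigma^{-1}\xi\|_\infty\le C(\omega\Lambda\delta+\kappa+\mu\varrho^2).
\end{equation}
The same argument with $R=0$ and $\zeta(\hat u)=0$ gives $\|\hb-\beta_0\|_\infty\le C(\kappa+\mu\varrho^2)$. The theorem follows, since $\|\Sigma^{-1}\xi\|_\infty\le C\Lambda\delta$, $\Lambda\ge1/K$ and $\kappa\le\delta+C\delta\sqrt{kz/n}$. \qed

\subsection{Proof of Theorem \ref{T2}}
Take $z=\log n$, so that $\sqrt{z/n}=o(\delta)$. The upper bounds follow from Theorem \ref{T1}. We will use that $\pi$ is increasing on a fixed interval to the right of zero.

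\medskip\noindent\textbf{Part (a).}
Given $Z$, we have $\hat u\sim N(0,(Z^TZ)^{-1})$, so $\|\hat u\|_\infty\le C\sqrt{\log n/n}=o(\delta)$ is likely. Proposition \ref{P1} applies with $U=1+o(1)$. Any coordinate outside $\J_0$ then shows that $d_\J\ge(1-o(1))\delta$. Put $\chi=\sqrt{k\log n/n}$. If $\chi\to0$, then $\omega\to0$ and $\kappa=o(\delta)$, and (\ref{expand}) gives $d_\J\le(1+o(1))\delta$. This proves the limit.

It remains to show that $\|\tilde u\|_\infty\ge c\chi\delta$ when $\chi\ge1$. In this case $k\ge n/\log n$ and $\kappa\le C\chi\delta$. We show that forcing many coordinates to be small strictly increases the minimum of
\[
F(u)=L(Zu)-\sum_j\log\pi(\beta_{0j}+u_j).
\]
Choose a set $\N$ of $\lceil n^{3/4}\rceil$ coordinates outside $\J_0$. At least $k/4$ other null coordinates remain. By (\ref{flip}) and (\ref{expand}), there are constants $c_2$ and $C_2$ such that $\tilde u$ is likely to belong to
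\[
\mathcal U=\{u:\ c_2\sqrt k\,\delta\le\|u_{\N^c}\|\le\varrho,\ \ \|u_\N\|_\infty\le t_1\},\qquad t_1=C_2\chi\delta .
\]
For large $n$, this set lies in $\{\|u\|\le2\varrho\}$, and $\pi$ is increasing on $[0,t_1]$. Let $t_0=c_3\chi\delta$, with $c_3\le1$ to be chosen. For $\A\subseteq\N$, define
\[
M_\A=\min\{F(u):u\in\mathcal U,\ |u_j|\le t_0\text{ for all }j\in\A\}.
\]

Fix $j\in\N\setminus\A$ and take $e=\iota_j$. Let $T$ be the image under $P$ of the feasible set for $M_\A$, and let $R$ be the negative log prior of the coordinates other than $j$. In the notation of Lemma \ref{L2}, for $w\in T$,
\[
F(w+\gamma\iota_j)=F_0(w)+\gamma h(w)+\gamma^2\|g\|^2/2-\log\pi(\gamma).
\]
By that lemma, it is likely that $\Delta(w)+\gamma h(w)\ge-Cn(t_0^2+\kappa t_0)$ for all $w\in T$ and $|\gamma|\le t_0$. Therefore
\begin{equation}\label{low}
M_{\A\cup\{j\}}\ge\min_TF_0-Cc_3n\chi^2\delta^2-\log\pi(t_0).
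\end{equation}

Let $w^0$ be a minimizer of $F_0$ on $T$, chosen measurably from $(\eps,ZP)$. Conditionally on $(\eps,ZP)$, the variable $h(w^0)$ is centered normal. By (\ref{resid}), its standard deviation is likely to be at least $c\sqrt{nk}\,\delta$. A standard normal exceeds $\frac13\sqrt{\log n}$ with probability $n^{-1/18+o(1)}$. So, with probability at least $n^{-1/10}$, we have (\ref{low}), $\|g\|^2\le4n$ and $|h(w^0)|\ge c_4n\chi\delta$. Here $c_4\le C_2$ does not depend on $c_3$.

On this event, take $|\gamma|=t_2=c_4\chi\delta/4$, with sign opposite to that of $h(w^0)$. This gives
\[
M_\A\le\min_TF_0-c_4^2n\chi^2\delta^2/8-\log\pi(t_2).
\]
Choose $c_3$ so small that $t_0\le t_2$ and $Cc_3\le c_4^2/16$ in (\ref{low}). Then $M_{\A\cup\{j\}}-M_\A\ge cn\delta^2$ on this event. The difference is always nonnegative, so adding the elements of $\N$ one at a time yields
\[
EM_\N-EM_\emptyset\ge cn^{3/4}n^{-1/10}n\delta^2=cn^{33/20}\delta^2 .
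\]
On the other hand, the Gaussian Poincar\'e inequality in $(Z,\eps)$ gives
\[
\operatorname{Var}M_\A\le E\sup_{\|u\|\le2\varrho}\big\{\|Zu-\eps\|^2\|u\|^2+\|Zu\|^2\big\}\le Cn\varrho^2(1+\varrho)^2\le Cn^3\delta^4 .
\]
Since $33/20>3/2$, Chebyshev's inequality shows that $M_\N>M_\emptyset$ with probability tending to one. A mode in $\mathcal U$ attains $M_\emptyset$, so it must then satisfy $\|\tilde u_\N\|_\infty>t_0$.

\medskip\noindent\textbf{Part (b).}
Here $e_0=\beta_0$, $\mu=\|\beta_0\|_\infty$ and $\zeta(\tilde u)=\xi$. For $j\notin\J_0$, apply (\ref{dir}) to the MLE with $e=\iota_j$. This gives $|\hb_j|\le C\kappa=o(\delta)$, so $d_\J\ge c\delta$ by (\ref{flip}). It therefore suffices to prove that $d_\J\ge c\mu k\delta^2-C\delta$ when $\mu k\delta\ge1$. In that case the right side of (\ref{sig}) is $o(k\delta^2)$. Also, by (\ref{flip}),
\[
|e_0^T\xi|=\Big|\sum_{j\in\J_0}(\tb_j-\tilde u_j)\xi_j\Big|\le C|\J_0|\delta^2+C\varrho\sqrt{|\J_0|}\,\delta=o(k\delta^2).
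\]
Hence both $B(\tilde u)$ and $B(\hat u)$ are $o(k\delta^2)$. By (\ref{B}) and Lemma \ref{L1}, $e_0^T\hat u=o(k\delta^2)$.

Put $V(t)=Eb''(tN)$. Gaussian integration by parts gives, with $\alpha=e_0^T\tilde u$,
\[
B(\tilde u)=(1+\alpha)\,V\big(\sqrt{1+2\alpha+\|\tilde u\|^2}\big)-V(1).
\]
In logistic regression $xb'''(x)<0$ for $x\ne0$. Thus $V'(t)=E\{Nb'''(tN)\}$ is bounded, and is at most $-c$ on $[1,2]$. It follows that $|B(\tilde u)|\ge c\|\tilde u\|^2-C|\alpha|$. The null coordinates give $\|\tilde u\|^2\ge ck\delta^2$, and so $|\alpha|\ge ck\delta^2$.

Choose $j$ with $|\beta_{0j}|=\mu$, and write $\iota_j=a_0e_0+a_1e$ as before, so that $|a_0|=\mu$. Since $a_1e^T\xi=\xi_j-a_0e_0^T\xi$, inequality (\ref{dir}) gives
\[
|a_1e^T\tilde u|+|a_1e^T\hat u|\le C\delta+o(\mu k\delta^2).
\]
Therefore $|\tb_j-\hb_j|\ge\mu|\alpha-e_0^T\hat u|-C\delta-o(\mu k\delta^2)\ge c\mu k\delta^2-C\delta$.

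\medskip\noindent\textbf{Part (c).}
The existence argument and the bound for the MLE in Lemma \ref{L1} still apply. Let $t=\|\tb\|_\infty$. The entries of $\psi$ lie in $[-1,1]$, so stationarity and the monotonicity of $m$ give
\[
k\,m(t)\le\sum_jm(|\tb_j|)=\psi(X\tb)^TX\tb\le2n\sqrt k\,t .
\]
Either $t>\sqrt\lambda/(r+1)$, or $m(t)\ge\sqrt\lambda/t$ and hence $t^2\ge\sqrt{\lambda k}/(2n)$. In both cases $t\ge ck^{1/4}n^{-1/2}$. The responses are independent of $X$, so the law of $\hb$ is rotation invariant. Thus $\|\hb\|_\infty\le C\|\hb\|\sqrt{\log n/k}\le C\sqrt{\log n/n}$ is likely, and this is negligible in comparison.

\medskip\noindent\textbf{Part (d).}
We have $\Sigma^{-1}\iota_1=\frac43(\iota_1+a/2)$ and $\|\Sigma^{-1}\|=2$, so $\Lambda\asymp\sqrt k$. By Lemma \ref{L1}, $\|\hb\|=o(\sqrt k\,\delta)$ and $\|\tb\|\le C\sqrt k\,\delta$. By (\ref{basic}), uniformly over $\|\beta\|\le C\sqrt k\,\delta$,
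\[
\frac2n\{\ell(\hb)-\ell(\beta)\}=\beta^T\Sigma\beta+o(k\delta^2)=\|\beta\|^2-\beta_1a^T\beta+o(k\delta^2).
\]
Let $t=\sum_{j\ge2}|\tb_j|/(2\sqrt{k-1})$. By (\ref{flip}) and the bound on $\|\tb\|$, we have $t\asymp\sqrt k\,\delta\to0$. Suppose that $|\tb_1|\le t/2$, and put $\beta'=(t,|\tb_2|,\dots,|\tb_k|)^T$. The prior density at $\beta'$ is at least that at $\tb$, while
\[
\frac2n\{\ell(\beta')-\ell(\tb)\}\ge(t-|\tb_1|)^2-o(k\delta^2)>0 .
\]
This contradicts the optimality of $\tb$. Hence $|\tb_1-\hb_1|\ge c\sqrt k\,\delta$. \qed

\subsection{Proof of Corollary \ref{C1}}
Take $z=q\log(p+1)+\log n=o(n^{1/3})$, which satisfies (\ref{z}) for large $n$. Both $qz/n$ and $q\delta$ tend to zero, so the bound in Theorem \ref{T1} is at most $C\delta$ for every model considered. There are at most $(p+1)^q$ such models, so the total failure probability is at most $C/n$. \qed

\section{Conclusion}
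With Gaussian covariates, the displacement caused by a nonlocal prior keeps its one-dimensional order in models far larger than those covered by \citet{BW17}. Three effects can enlarge it: the row sums of the precision matrix, chance correlations among the predictors, and the nonlinearity of the mean function along the signal. Theorem \ref{T2} shows that each occurs at the order given in Theorem \ref{T1}.

Lemmas \ref{L2} and \ref{L3} use neither convexity nor separability of the penalty, so they also apply to other nonconvex estimators. They do use the rotation invariance of the design and the boundedness of $b''$. For other designs we have only Proposition \ref{P1}, and Poisson regression is not covered.

\end{document}
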